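# Quarantine Your Regrets: Isolating Overload in Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an unknown game played for $T$ turns by $N$ agents with bandit feedback, in which the reward of an agent depends only on its neighborhood in a graph $H$. Agent $n$ asks for an average reward of $\lambda_n$, its quality of service (QoS). Existing guarantees require all requests to be jointly achievable. We ask what agent $n$ loses when an unknown set $S$ of other agents asks for too much. We prove that under max-weight, the worst-case loss per turn scales as the square root of the effective conductance between $n$ and $S$. Hence, on a three-dimensional grid, one agent can take a constant amount from another at any distance. We then show that this is avoidable on every graph. Our algorithm time-shares between random partitions of the agents. It limits the loss per turn of each agent to a constant times the largest density of $S$ in a connected set containing that agent. If agents overload independently with probability $\eta$, the loss is $O(\eta^{1/d})$ on grids of dimension $d\ge2$ and $O(1/\log(1/\eta))$ on every bounded-degree graph, and both rates are optimal. Since estimation errors act like random overload, the algorithm also settles the case of achievable requests. On every bounded-degree graph, if messages reach everyone within $O(\sqrt T)$ turns, the minimax QoS regret of an agent is $\Theta(T/\rho_T)$. Here $\rho_T$ is the least $\rho$ with $\rho^2\log V(\rho)\ge T$, and $V(\rho)$ is the size of the largest ball of radius $\rho$. This rate is $O(T^{2/3})$ for any number of agents, and is of that order on large expanders.

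## 1 Introduction

Consider a large network of wireless devices or robots, each affected by a few neighbors and each promised a certain average reward. Bistritz and Bambos [1] showed how such agents can learn to keep their promises. They treat the accumulated shortfall of an agent, its QoS regret, as a queue, and learn a max-weight policy for these queues. This achieves every QoS vector in the interior of the dynamic capacity region.

That guarantee is all or nothing. If a single agent asks for too much, the QoS vector leaves the capacity region and no agent has a guarantee. In a large network with unknown rewards, some requests are likely to be excessive. A designer would like the damage to stay near its cause.

For example, take $s+1$ devices on a line, each of which works only when it is on the same channel as its neighbors. The leftmost device works only on channel 0, the rightmost only on channel 1, and all ask for full rate. Dropping either end makes the other requests achievable, so no algorithm can tell which end is to blame. Still, if the line is cut at a uniformly random edge in each turn, no device loses more than $2/s$. Now place the same two devices far apart in a three-dimensional grid. The cheap cuts are those close to one of the two devices. A policy that minimizes an aggregate loss will cut there, however far apart they are.

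*The objective of this paper is to determine how much QoS an agent must lose because of excessive requests made elsewhere in the network, and to design a learning algorithm that loses no more.*

### 1.1 Our Contributions

We first determine, for every graph and all weights, the worst-case loss of an agent under max-weight. It is the square root of an effective conductance, up to a factor that depends on the degree.

**Our main observation is that on any graph, the agents can be randomly partitioned into groups with achievable requests, such that an agent is rarely on a boundary unless the excessive requests are dense around it.** The partition does not depend on which requests are regarded as excessive. It therefore protects each agent against all explanations of the overload at once. Combining it with optimistic estimates gives our algorithm.

An agent whose optimistic estimate is too low looks just like an agent that asks for too much. Our algorithm can thus tolerate a positive density of wrong estimates and needs no union bound over the network. With a matching lower bound, this gives the minimax QoS regret on every bounded-degree graph, with no logarithmic gap.

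### 1.2 Related Work

QoS regret for general games was studied in [1], building on max-weight scheduling [2]. That work, and the later [3] on tug-of-war games, assume achievable requests. The algorithm of [1] is computationally light and has $\tilde O(1)$ time-averaged QoS regret in the interior of the capacity region. Our bounds concern the worst case over games, including the boundary and the exterior, and our algorithm is not computationally efficient.

Overloaded queues were studied in [4–6]. In particular, [5, 6] show that max-weight backlogs grow along a limiting direction, which by [6, Theorem 3.1] is the shortfall vector of least weighted norm. Our Lemma 4 is the analog for QoS regret. What we add is how this vector depends on the geometry of the network. Max-weight is also known to pass heavy-tailed delays to conflicting flows [7]. Confining the effect of a failure is an old goal in distributed computing [8].

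Bandits with local interactions were studied in [9, 10], where the objective is the average reward over the network. Optimism under constraints goes back to [11]. With a union bound, it gives $O(\sqrt{T\log(NT)})$ QoS regret per agent on bounded-degree graphs when all requests are achievable. We replace $\log(NT)$ by the optimal quantity and drop achievability. Our confidence radii follow [12].

Partitions into small pieces were used for scheduling in [13] and for coordination in [14], and cutting at a random radius is classical [15]. Expanders have no partition into small pieces with few cut edges. Our pieces need not be small. Our clustering rule is a variant, with exponent $1/2$, of the cumulative merging of Ménard and Singh [16]. Treating faults scale by scale is inspired by [17], and Lemma 2 is a standard lattice-animal count [18].

## 2 Problem Formulation

In turn $t=1,\dots,T$, each agent $n\in\mathcal N=\{1,\dots,N\}$ plays $a_n(t)\in\{0,\dots,K-1\}$, where $N,K\ge2$. It observes only its own reward $r_n(t)\in[0,1]$, whose mean $\mu_n(\boldsymbol a(t))$ is unknown. Given the actions, rewards are independent across agents and turns. For a distribution $p$ over action profiles, $\mu_n(p)$ is the expectation of $\mu_n$ under $p$.

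The *interaction graph* $H$ is a known connected graph on $\mathcal N$ with maximum degree $\Delta$. Let $B_n$ consist of $n$ and its neighbors. The law of $r_n(t)$ depends only on the *local profile*, which is the restriction of $\boldsymbol a(t)$ to $B_n$. Each agent has at most $M=K^{\Delta+1}$ local profiles. A complete $H$ allows arbitrary reward functions, as in [1]. Distances, balls and connectedness always refer to $H$.

Messages travel one hop per turn on a connected communication graph $G$ with known diameter $d(G)$. The agents know $T$ and share a random seed. Agent $n$ has a request $\lambda_n\in[0,1]$, and its QoS regret is
$$R_n(t)=\Big(\lambda_nt-\sum_{\tau=1}^t r_n(\tau)\Big)^+ .$$

**Definition 1.** A set $S\subseteq\mathcal N$ is an *overload set* if some distribution $q$ satisfies $\mu_v(q)\ge\lambda_v$ for all $v\notin S$.

The empty set is an overload set exactly when $\boldsymbol\lambda$ is in the closure of the dynamic capacity region.

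**Definition 2.** The *exposure* of agent $n$ to $S$ is
$$\chi_n(S)=\max\Big\{\frac{|U\cap S|}{|U|}\ :\ n\in U,\ U\text{ is connected}\Big\}.$$

Exposure is subadditive in $S$, and it is at least $1/N$ if $S\neq\emptyset$. For a single agent $u$, we have $\chi_n(\{u\})=1/(1+\operatorname{dist}(n,u))$.

**Definition 3.** Let $V(\rho)$ be the largest number of agents in a ball of radius $\rho$. The *critical radius* $\rho_T$ is the least integer $\rho\ge1$ with $\rho^2\log V(\rho)\ge T$.

Since $V(\rho)\le\min\{(\Delta+1)^\rho,N\}$, we have
$$T/\rho_T\le\min\big\{T^{2/3}\log^{1/3}(\Delta+1),\ \sqrt{T\log N}\big\}.$$
Our main result is the following.

**Theorem 1.** *Let the agents run Algorithm 1. For every game on $H$, every $\boldsymbol\lambda$, every overload set $S$ and every agent $n$,*
$$\mathbb E\{R_n(T)\}=O\Big(\chi_n(S)\,T+\frac T{\rho_T}+d(G)\Big),$$
*where the constant depends only on $K$ and $\Delta$.*

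The first two terms cannot be improved, even by a central controller.

**Theorem 2.** *Fix $H$, $T$ and any centralized algorithm.*

*(a) There is an instance in which $\emptyset$ is an overload set and some agent has $\mathbb E\{R_n(T)\}\ge T/(18\rho_T)$.*

*(b) If the diameter of $H$ is at least $2s\ge2$, there is an instance with an overload set $\{u\}$ and an agent $n$ such that $s\le\operatorname{dist}(n,u)\le 2s$ and $\mathbb E\{R_n(T)\}\ge\chi_n(\{u\})T/4$.*

*(c) If $V(\rho)\ge18/\eta$ for an integer $\rho\ge1$, there is a random instance with an overload set that contains each agent independently with probability $\eta$, in which some fixed agent has $\mathbb E\{R_n(T)\}\ge T/(18\rho)$.*

*Parts (b) and (c) hold even if the algorithm is told the game.*

Hence, for achievable requests and $d(G)=O(T/\rho_T)$, the minimax value of $\max_n\mathbb E\{R_n(T)\}$ is $\Theta(T/\rho_T)$ on every bounded-degree graph. The condition holds whenever $d(G)=O(\sqrt T)$.

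We now turn to max-weight. Fix weights $b_v>0$ that sum to one, and write $\langle x,y\rangle=\sum_vb_vx_vy_v$ with norm $\|\cdot\|$. Call a policy, which may depend on $T$, *asymptotically max-weight* if
$$\operatorname{Err}(T)=\sum_{t=0}^{T-1}\mathbb E\Big\{\max_{\boldsymbol a}\langle R(t),\mu(\boldsymbol a)\rangle-\langle R(t),\mu(\boldsymbol a(t+1))\rangle\Big\}=o(T^2).$$
Exact max-weight has $\operatorname{Err}=0$. For the algorithm of [1] with epoch length $E$, their Lemmas 2 and 3 give $\operatorname{Err}(T)=O(\varepsilon_ET^2+ET)$ with $\varepsilon_E\to0$, and do not use achievability. That algorithm therefore qualifies when $E\to\infty$ and $E/T\to0$.

Define
$$\mathcal E(\psi)=\sum_{\{u,v\}\in H}(b_u+b_v)(\psi_u-\psi_v)^2+\sum_{v\in S}b_v\psi_v^2,\qquad \kappa_n(S)=\frac1{b_n}\min_{\psi:\,\psi_n=1}\mathcal E(\psi).$$
Thus $b_n\kappa_n(S)$ is the effective conductance from $n$ to the ground, when edge $\{u,v\}$ has conductance $b_u+b_v$ and each $v\in S$ is grounded through a conductance $b_v$.

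**Theorem 3.** *Fix $H$, the weights, $S$ and $n\notin S$. In every instance with overload set $S$, every asymptotically max-weight policy satisfies*
$$\xi_n:=\lim_{T\to\infty}\frac{\mathbb E\{R_n(T)\}}T\le5\sqrt{\kappa_n(S)}.$$
*In some such instance, every asymptotically max-weight policy satisfies*
$$\xi_n\ge\min\Big\{\frac14,\ \frac18\sqrt{\frac{\kappa_n(S)}{\Delta+1}}\Big\}.$$

## 3 Overload Isolation Algorithm

In each turn, our algorithm uses optimistic estimates to decide which groups of agents look achievable. It then draws a partition and lets each piece play its own solution. Set
$$D=d(G),\qquad L=\log\big(MV(\rho_T)^4\big),\qquad w_k=\sqrt{\frac{L+\log(T/k)}{2k}}.$$

---

**Algorithm 1** Isolated QoS Learning

**Initialization:** Flood $\lambda_n$ over $G$, and play action 0 in turns $1,\dots,D$.

**Reports (all turns):** When agent $n$ has experienced a local profile $c$ exactly $k\in\{1,2,4,\dots\}$ times, it floods a time-stamped report with the mean $\hat\mu_{n,c,k}$ of these $k$ rewards.

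**In each turn $t>D$, each agent runs:**

1. For each $v$ and $c$, take the last report issued by turn $t-D$ and set $\bar\mu_{v,t}(c)=\min\{1,\hat\mu_{v,c,k}+w_k\}$. If there is none, set $\bar\mu_{v,t}(c)=1$.
2. For $U\subseteq\mathcal N$, let $\delta_t(U)=\min_p\sum_{v\in U}(\lambda_v-\bar\mu_{v,t}(p))^+$, with minimizer $p_U$. Let $\mathcal F_t=\{U:\delta_t(U)\le1/N\}$.
3. Draw a partition of $\mathcal N$ by running Algorithm 2 on $\mathcal F_t$.
4. For each piece $U$, draw a profile from $p_U$. Every agent in $U$ plays its own coordinate of this profile.

---

### 3.1 Communication

A report reaches everyone within $D$ turns. With the shared seed and a fixed tie-breaking rule, all agents compute the same action profile. Each agent therefore knows its local profile without observing actions. An agent forwards each report once, so it sends $O(NM\log T)$ numbers over the entire horizon.

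### 3.2 Random Partition

Let $\mathcal F$ be a family of subsets of $\mathcal N$ that contains $\emptyset$ and is closed under taking subsets, as $\mathcal F_t$ is. For nonempty $A\subseteq\mathcal N$, let $\ell(A)$ be the least number of edges in a connected subgraph of $H$ containing $A$.

**Definition 4.** Fix a scale $\rho\ge1$. A nonempty set $A$ is *tight* if $\ell(A)\le\rho(|A|-\sqrt{|A|})$. A collection of sets is *separated* if any two of them satisfy
$$\operatorname{dist}(A,A')>\frac\rho2\sqrt{\min\{|A|,|A'|\}}.$$
A *$j$-cover* of $U$ is a separated collection $\mathcal A$ of tight sets, each of size less than $2^j$, such that $U\setminus\bigcup\mathcal A\in\mathcal F$.

The collection may be empty, and its sets need not lie in $U$. In particular, $U$ has a $0$-cover exactly when $U\in\mathcal F$.

---

**Algorithm 2** Random Partition

Let $J=\lceil\log_2N\rceil$ and start from the single piece $\mathcal N$.

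**For $\rho=2^J,\dots,2,1$, and within each $\rho$ for $j=J,\dots,0$,** do the following to every piece $U$ that has a $(j+1)$-cover but no $j$-cover:

1. Fix a $(j+1)$-cover of $U$. Call its sets of size at least $2^j$ *large*.
2. Draw $\zeta$ uniformly from $[0,\rho2^{j/2}/4]$.
3. Split $U$ into the sets $\{v\in U:\operatorname{dist}(v,A)\le\zeta\}$, one for each large $A$, and the remainder.

---

The sets in Step 3 are disjoint by separation. A piece in $\mathcal F$ is never split.

### 3.3 QoS Regret Guarantees

The next theorem implies Theorem 1.

**Theorem 4.** *There is an absolute constant $C$ such that under Algorithm 1, for every overload set $S$ and every agent $n$,*
$$\mathbb E\Big\{\big(R_n(T)-337\chi_n(S)T\big)^+\Big\}\le C\sqrt{M\log M}\,\frac T{\rho_T}+3M\,d(G).$$

Suppose that every agent $v\notin S$ can simultaneously be given $\lambda_v+\varepsilon$, for a known $\varepsilon>0$. Run Algorithm 1 on the requests $\min\{\lambda_v+\varepsilon,1\}$. By Theorem 4, every agent with $\chi_n(S)\le\varepsilon/337$ then has sublinear expected QoS regret for its original request. Such agents lose nothing per turn in the long run.

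## 4 QoS Regret Analysis

This section states the lemmas behind our theorems. All proofs are in the appendix.

Say that agent $n$ is *served* by a partition if $B_n$ is contained in a single piece and this piece belongs to $\mathcal F$. The first lemma is the core of the paper. It needs no assumption on the degree or the expansion of $H$.

**Lemma 1.** *For every $S$ with $\mathcal N\setminus S\in\mathcal F$ and every $n$, Algorithm 2 fails to serve $n$ with probability at most $336\chi_n(S)$.*

The square root in Definition 4 balances two needs. The gaps between clusters grow fast enough for the cutting probabilities to be summable over $j$. They also grow slowly enough that a cluster can be connected with a number of edges linear in its size. A large cluster of $S$ near $n$ then forces a large exposure.

The next lemma bounds the exposure to a random set, uniformly in $N$.

**Lemma 2.** *Let $S$ contain each agent independently with probability at most $\eta$. For every integer $\rho\ge1$,*
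$$\mathbb P(\chi_n(S)>1/\rho)\le14\eta V(\rho)^3.$$
*If $V(k)\le C_Vk^d$ for all integers $k\ge1$, this probability is also at most $14C_V(3\rho)^d\eta$.*

To analyze learning, draw in advance an i.i.d. reward sequence for each agent $n$ and local profile $c$. Its $k$-th entry is paid the $k$-th time that $n$ experiences $c$. Define
$$Z_n=\max_{c,k}\big(|\hat\mu_{n,c,k}-\mu_n(c)|-w_k\big)^+,$$
where $k$ ranges over the powers of two up to $T$. The $Z_n$ are independent, and $\bar\mu_{n,t}\ge\mu_n-Z_n$ for all $t$.

**Lemma 3.** *We have $\mathbb P(Z_n>0)\le4V(\rho_T)^{-4}$ and $\mathbb E\{Z_n\}\le5V(\rho_T)^{-4}/\sqrt T$. Moreover, on every sample path,*
$$\sum_{t=D+1}^T\big(\bar\mu_{n,t}(\boldsymbol a(t))-\mu_n(\boldsymbol a(t))\big)^+\le2MD+TZ_n+60\sqrt{MTL}.$$

Theorem 4 follows by adding the agents with $Z_v>0$ to the overload set. Theorem 3 rests on the following version of [6, Theorem 3.1].

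**Lemma 4.** *Let $Y=\{y\ge0:\ y\ge\boldsymbol\lambda-\mu(p)\text{ for some }p\}$. Under every asymptotically max-weight policy, $\mathbb E\{R(T)\}/T$ converges to the point $\xi$ of $Y$ with the least norm.*

## 5 Examples

The table gives worst-case orders for fixed $K$ and $\Delta$. Its first three columns of rates are losses per turn as $T\to\infty$. We assume $s\ge2$, small $\eta$, $N\ge18/\eta$ and $d(G)=O(\sqrt T)$.

| $H$ | Max-weight, one overloader at distance $s$ | Algorithm 1, one overloader at distance $s$ | Optimal, overload of density $\eta$ | Minimax QoS regret, no overload |
|---|---|---|---|---|
| Torus, $d=2$ | $(\log s)^{-1/2}$ | $1/s$ | $\eta^{1/2}$ | $\sqrt{T\log\min\{T,N\}}$ |
| Torus, $d\ge3$ | $1$ | $1/s$ | $\eta^{1/d}$ | $\sqrt{T\log\min\{T,N\}}$ |
| Expander | $1$ | $1/s$ | $1/\log(1/\eta)$ | $\min\{T^{2/3},\sqrt{T\log N}\}$ |

### 5.1 A Single Overloading Agent

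With equal weights, $\kappa_n(\{u\})=1/(1+\mathcal R/2)$, where $\mathcal R$ is the effective resistance between $n$ and $u$ for unit resistors. It is standard that $\mathcal R=\Theta(\log s)$ on the two-dimensional torus, and that $\mathcal R=O(1)$ on higher-dimensional tori and on expanders [19]. Theorem 3 then gives the max-weight column. Other weights do not help, since the agent of least weight has $\kappa_n(\{u\})\ge1/(1+\mathcal R/2)$. Inside the capacity region, by contrast, any positive weights will do [1].

### 5.2 Sparse Overload

Let agents overload independently with probability $\eta$. On a $d$-dimensional torus, Lemma 2 gives $\mathbb P(\chi_n(S)>x)=O(\eta x^{-d})$, which integrates to $\mathbb E\{\chi_n(S)\}=O(\eta^{1/d})$ for $d\ge2$. On any graph, taking the largest $\rho$ with $(\Delta+1)^{6\rho}\le1/\eta$ gives
$$\mathbb E\{\chi_n(S)\}\le1/\rho+14\sqrt\eta=O\Big(\frac{\log(\Delta+1)}{\log(1/\eta)}\Big).$$
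Theorem 2(c) matches these bounds on tori and on expanders. The event $n\in S$ contributes at most $\eta$ per turn, which is of smaller order.

The hard instances of Theorem 3 leave the agents outside $S$ no slack. Under sparse overload, max-weight fails even with a fixed margin, where Section 3.3 gives sublinear QoS regret.

**Proposition 1.** *For every $\varepsilon\in(0,1/50]$ and integer $h_0\ge1$, there is an instance on a tree with $\Delta=3$, a set $S$ and an agent $n$ with the following properties. All $v\notin S$ can simultaneously be given $\lambda_v+\varepsilon$, and $\chi_n(S)\le1/h_0$. Nevertheless, max-weight with equal weights has $\xi_n\ge1/40$.*

## 6 Conclusion

We asked who pays when the QoS vector is outside the dynamic capacity region. Under max-weight the answer is electrical, and distance may offer no protection. Time-sharing between random partitions protects every agent according to the density of the overload around it, on any graph. The same mechanism absorbs estimation errors and yields the minimax QoS regret for achievable requests.

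This protection has a price. Max-weight minimizes the weighted sum of squared loss rates, while our algorithm may spread small losses over many agents. Our algorithm also solves combinatorial problems whose size is exponential in $N$, and efficient versions for structured games are a natural next step. We have not determined the optimal dependence on $M$ or $d(G)$, nor the optimal loss for each individual overload set.

# Appendix

## 7 Proof of Lemma 1

If $S=\emptyset$, then $\mathcal N\in\mathcal F$ is never split. If $\chi_n(S)\ge1/3$, the bound is trivial. Otherwise, let $\rho_0\ge1$ be the largest power of two with $3\rho_0\chi_n(S)\le1$. Then $1/\rho_0<6\chi_n(S)$. Also $\rho_0\le2^J$, because $\chi_n(S)\ge1/N$.

### 7.1 Every set has a separated partition into tight sets

Fix any scale $\rho$. Singletons are tight, so we can take a partition into tight sets with the fewest parts. Suppose two parts $A,A'$ have sizes $m\le m'$ and distance at most $\rho\sqrt m/2$. Then
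$$\ell(A\cup A')\le\rho\Big(m+m'-\sqrt{m'}-\frac{\sqrt m}2\Big)\le\rho\big(m+m'-\sqrt{m+m'}\big),$$
since $(\sqrt{m'}+\sqrt m/2)^2\ge m'+\sqrt{mm'}\ge m'+m$. So $A\cup A'$ is tight, which contradicts minimality.

### 7.2 After scale $\rho_0$, the piece of $n$ belongs to $\mathcal F$

Work at scale $\rho=\rho_0$. We show by downward induction that after round $j$, the piece containing $n$ has a $j$-cover. The case $j=0$ is the claim.

Before round $J$, every piece $U$ has a $(J+1)$-cover, obtained by applying Section 7.1 to $U$ itself. Now let $U\ni n$ have a $(j+1)$-cover before round $j$. If it also has a $j$-cover, it is left alone. Otherwise it is split, and there are two cases.

Suppose $n$ is in the remainder. The remainder avoids all large sets, so the other sets of the cover form a $j$-cover of it.

Suppose instead that $n\in U'=\{v\in U:\operatorname{dist}(v,A)\le\zeta\}$ for a large $A$. Apply Section 7.1 to $S\cap U'$. Since $U'\setminus S\in\mathcal F$, the result is a $j$-cover of $U'$ unless some part $A'\subseteq S$ has $|A'|\ge2^j$. In that case, join minimal connected subgraphs containing $A$ and $A'$, a shortest path from $n$ to $A$, and a shortest path from $A'$ to $A$. The number of edges is at most
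$$\rho\big(|A|-\sqrt{|A|}\big)+\rho(|A'|-1)+2\zeta\le\rho\big(|A|+|A'|-1\big)\le3\rho|A'|-2\rho,$$
where we used $2\zeta\le\rho\sqrt{|A|}$ and $|A|\le2|A'|-1$. This connected subgraph contains $n$ and $A'$, and has fewer than $3\rho|A'|$ vertices. Hence $\chi_n(S)>1/(3\rho_0)$, a contradiction.

### 7.3 The probability of cutting $B_n$

Consider round $(\rho,j)$, and condition on the past. Suppose $B_n$ lies in a piece that is about to be split. Let $A_0$ be a large set nearest to $n$, and let $y=\operatorname{dist}(n,A_0)$.

If the split cuts $B_n$, then some large $A$ and some $v,v'\in B_n$ satisfy $\operatorname{dist}(v,A)\le\zeta<\operatorname{dist}(v',A)$. So $|\operatorname{dist}(n,A)-\zeta|\le1$, and in particular $y\le\zeta+1$. If $A=A_0$, then $y\ge\zeta-1$. If $A\ne A_0$, separation gives
$$y\ge\operatorname{dist}(A,A_0)-\operatorname{dist}(n,A)>2\zeta-(\zeta+1)=\zeta-1.$$
In both cases $|\zeta-y|\le1$, which has probability at most $8/(\rho2^{j/2})$.

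By Section 7.2, the piece of $n$ is never split after scale $\rho_0$. Hence $n$ is not served with probability at most
$$\sum_{\rho=\rho_0,2\rho_0,\dots}\ \sum_{j\ge0}\frac8{\rho2^{j/2}}\le\frac{56}{\rho_0}\le336\chi_n(S).\qquad\blacksquare$$

## 8 Proof of Lemma 2

Suppose a connected $U\ni n$ has $m=|U\cap S|>|U|/\rho$. A depth-first traversal of a spanning tree of $U$, started at $v_0=n$, has length less than $2\rho m$. List $U\cap S$ as $v_1,\dots,v_m$ in order of first visit, and set $k_i=\lfloor\operatorname{dist}(v_{i-1},v_i)/\rho\rfloor+1$. Then $\sum_ik_i\le3m$.

There are $\binom{3m}m\le7^m$ sequences of $m$ positive integers with sum at most $3m$. Each allows at most $\prod_iV(k_i\rho)$ choices of $v_1,\dots,v_m$. Since $V(k\rho)\le V(\rho)^k$, this product is at most $Q^m$ with $Q=V(\rho)^3$. Under polynomial growth, the inequality of arithmetic and geometric means allows $Q=C_V(3\rho)^d$ instead.

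The $v_i$ are distinct, so all of them lie in $S$ with probability at most $\eta^m$. The probability in question is therefore at most $\sum_{m\ge1}(7\eta Q)^m$. This is at most $14\eta Q$ when $7\eta Q\le1/2$, and otherwise the claim is trivial. $\blacksquare$

## 9 Proof of Lemma 3

Throughout, $k$ ranges over powers of two. Hoeffding's inequality gives, for $x\ge0$,
$$\mathbb P\big(|\hat\mu_{n,c,k}-\mu_n(c)|>w_k+x\big)\le2e^{-L}\,\frac kT\,e^{-2kx^2}.$$
We have $Me^{-L}=V(\rho_T)^{-4}$, $\sum_{k\le T}k\le2T$ and $\sum_{k\le T}\sqrt k\le3.42\sqrt T$. Summing over $c$ and $k$ at $x=0$ gives the first bound. Integrating over $x$ with $\int_0^\infty e^{-2kx^2}dx=\sqrt{\pi/(8k)}$ gives the second.

For the third bound, let $T_c$ be the number of times that $n$ experiences $c$. The first $2D$ of these visits contribute at most $2D$. If visit number $i>2D$ occurs in turn $t$, then at least $i-D\ge i/2$ visits occurred by turn $t-D$. The report in use therefore has $k<i<4k$. So report $k$ is used in at most $3k$ of these later visits, and each contributes at most $2w_k+Z_n$. The sum in the lemma is thus at most
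$$2MD+TZ_n+6\sum_c\sum_{k\le T_c}kw_k .$$

Let $y=T/M$. Using $\log M\le L$ and $\log x\le2\sqrt x$,
$$kw_k\le\sqrt{kL}+(ky)^{1/4}\,1\{k\le y\}.$$
Summing the two geometric series, and applying Cauchy–Schwarz with $\sum_cT_c=T$,
$$\sum_c\sum_{k\le T_c}kw_k\le3.42\sqrt{MTL}+6.29\sqrt{MT}\le10\sqrt{MTL}.\qquad\blacksquare$$

## 10 Proof of Theorem 4

### 10.1 The optimistic shortfall in one turn

Let $\mathcal H_{t-1}$ be generated by the actions and rewards before turn $t>D$, and let
$$g_t=\lambda_n-\mathbb E\{\bar\mu_{n,t}(\boldsymbol a(t))\mid\mathcal H_{t-1}\}.$$
Condition further on the partition. If $n$ is served by a piece $U$, its local profile is distributed as under $p_U$, so its optimistic shortfall is at most $\delta_t(U)\le1/N$. Otherwise the shortfall is at most 1. Lemma 1 therefore gives
$$g_t\le\frac1N+336\chi_n(X)\quad\text{for every }X\text{ with }\mathcal N\setminus X\in\mathcal F_t. \tag{1}$$
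This is a deterministic statement about the realized estimates. We may thus apply it to a set $X$ that depends on future rewards.

Let $S'=\{v:Z_v>0\}$ and $Z=\sum_vZ_v$. The distribution $q$ of Definition 1 shows that
$$\delta_t\big(\mathcal N\setminus(S\cup S')\big)=0,\qquad\delta_t(\mathcal N\setminus S)\le Z.$$
The first relation, with (1) and subadditivity, gives $g_t\le336\chi_n(S)+1/N+336\chi_n(S')$.

The second relation gives $g_t\le337\chi_n(S)+NZ$, as follows. If $Z>1/N$, this is trivial. Otherwise $\mathcal N\setminus S\in\mathcal F_t$. For $S\ne\emptyset$, use (1) and $1/N\le\chi_n(S)$. For $S=\emptyset$, the partition has one piece and $g_t\le\delta_t(\mathcal N)\le Z$.

Hence, for all $t>D$,
$$g_t\le337\chi_n(S)+\Gamma,\qquad\Gamma=\min\{1/N+336\chi_n(S'),\ NZ\}.$$

If $N\ge\rho_T$, then $V(\rho_T)\ge\rho_T$ because $H$ is connected. Lemmas 2 and 3 then give
$$\mathbb E\{\chi_n(S')\}\le\frac1{\rho_T}+\frac{56}{V(\rho_T)}\le\frac{57}{\rho_T}.$$
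If $N<\rho_T$, then $V(\rho_T)=N$, and Lemma 3 gives $\mathbb E\{NZ\}\le5/\sqrt T$. In both cases $T\,\mathbb E\{\Gamma\}=O(T/\rho_T+\sqrt T)$, with an absolute constant.

### 10.2 Summing over turns

Write $\bar m_t=\bar\mu_{n,t}(\boldsymbol a(t))$ and $m_t=\mu_n(\boldsymbol a(t))$. Then
$$\lambda_nT-\sum_{t=1}^Tr_n(t)\le D+\sum_{t>D}\Big[g_t+\big(\mathbb E\{\bar m_t\mid\mathcal H_{t-1}\}-\bar m_t\big)+(\bar m_t-m_t)+(m_t-r_n(t))\Big].$$
The second and fourth terms in the brackets are martingale differences bounded by 1. Each of their sums has expected absolute value at most $\sqrt T$. Section 10.1 bounds the first term, and Lemma 3 bounds the third. We obtain
$$\mathbb E\{(R_n(T)-337\chi_n(S)T)^+\}\le O\big(T/\rho_T+\sqrt{MTL}\big)+3MD.$$

If $\rho_T=1$, the theorem is trivial since $R_n(T)\le T$. Otherwise, the minimality of $\rho_T$ gives
$$\log V(\rho_T)\le2\log V(\rho_T-1)<\frac{2T}{(\rho_T-1)^2}\le\frac{8T}{\rho_T^2}.$$
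Since $L=O(\log M\cdot\log V(\rho_T))$, we get $\sqrt{MTL}=O(\sqrt{M\log M}\,T/\rho_T)$. $\blacksquare$

## 11 Proof of Theorem 2

### 11.1 Channel games

Let $x_v=\min\{a_v,1\}$, and let $I_v$ indicate that $x$ is constant on $B_v$. All requests are $1/2$ and all rewards are Bernoulli. An agent is *indifferent* if $\mu_v=I_v/2$. It *prefers $\sigma\in\{0,1\}$ with strength $\theta\in(0,1/2]$* if
$$\mu_v=I_v\big(\tfrac12-\theta\,1\{x_v\ne\sigma\}\big).$$
Pointwise, $\frac12-\mu_v\ge\frac12(1-I_v)$. For an agent with a preference, also $\frac12-\mu_v\ge\theta\,1\{x_v\ne\sigma\}$. So if a random profile has $\mathbb E\{\frac12-\mu_v\}\le\gamma$, then
$$\mathbb P(x_u\ne x_v)\le2\gamma\ \text{ for all }u\in B_v,\qquad\mathbb P(x_v\ne\sigma)\le\gamma/\theta, \tag{2}$$
where the second bound applies if $v$ prefers $\sigma$. In this section we take the profile played in a uniformly random turn. Then (2) holds with $\gamma=\mathbb E\{R_v(T)\}/T$.

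### 11.2 Part (b)

Take a geodesic of length $2s$ whose ends prefer 0 and 1 with strength $1/2$. All other agents are indifferent. Each end alone is an overload set.

Let $n$ have the largest expected QoS regret on the geodesic, say $\gamma T$. In every profile, either an end misses its preference or some edge of the geodesic disagrees. By (2), $1\le4\gamma+4s\gamma$. The farther end $u$ is at distance between $s$ and $2s$ from $n$. Hence $\gamma\ge1/(4s+4)\ge\chi_n(\{u\})/4$.

### 11.3 Parts (a) and (c)

For (a), take $\rho=\rho_T$. Let $B$ be a ball of radius $\rho$ with center $o$ and size $m=V(\rho)$. All preferences have strength $\theta=1/(4\rho)$. We define a reference law $P$ and, for $u\in B$ and $\sigma\in\{0,1\}$, a scenario $P_{u,\sigma}$ with likelihood ratio $\Lambda_{u,\sigma}$.

**For (a),** all agents are indifferent under $P$. Under $P_{u,\sigma}$, agent $u$ prefers $\sigma$, so playing $\sigma$ everywhere meets all requests. Generate the rewards from one sequence of $T$ Bernoulli variables for each agent $v$ and each value of $x_v$, read when $I_v=1$. The scenario changes only one sequence of agent $u$. Therefore
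$$\operatorname{Var}_P\Lambda_{u,\sigma}=(1+4\theta^2)^T-1\le e^{T/(4\rho^2)}-1\le m^{1/4}-1\le m/9.$$

**For (c),** under $P$ each agent independently prefers 0 or 1 with probability $\eta/2$ each, and is otherwise indifferent. Let $S$ be the set of agents that drew a preference. Under $P_{u,\sigma}$, we then overwrite the type of $u$ so that it prefers $\sigma$. Playing $\sigma$ everywhere shows that $S$ is an overload set. On the space of types, $\Lambda_{u,\sigma}=(2/\eta)1\{u\text{ prefers }\sigma\}$. Therefore $\operatorname{Var}_P\Lambda_{u,\sigma}\le2/\eta\le m/9$.

In both cases, for fixed $\sigma$, the $\Lambda_{u,\sigma}$ are independent under $P$ and have mean 1. The mixture $\frac1m\sum_{u\in B}P_{u,\sigma}$ is thus within total variation distance $\frac12\sqrt{1/9}=\frac16$ of $P$. The same bound holds for the induced laws of play.

Let $\gamma T$ be the largest expected QoS regret over all agents and scenarios. Applying (2) along a shortest path from $u$ to $o$,
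$$P_{u,\sigma}(x_o\ne\sigma)\le\gamma/\theta+2\rho\gamma=6\rho\gamma.$$
Averaging over $u$ gives $P(x_o\ne\sigma)\le6\rho\gamma+1/6$. Summing over $\sigma$ gives $1\le12\rho\gamma+1/3$, so $\gamma\ge1/(18\rho)$. $\blacksquare$

## 12 Proof of Lemma 4

The set $Y$ is closed and convex, so its point of least norm satisfies
$$\langle\xi,y-\xi\rangle\ge0\quad\text{for all }y\in Y. \tag{3}$$
Choose $p$ with $\xi\ge\boldsymbol\lambda-\mu(p)$. For every vector $R\ge0$,
$$\langle R,\boldsymbol\lambda\rangle-\max_{\boldsymbol a}\langle R,\mu(\boldsymbol a)\rangle\le\langle R,\boldsymbol\lambda-\mu(p)\rangle\le\|R\|\,\|\xi\|.$$

Let $\Phi_t=\mathbb E\{\|R(t)\|^2\}$ and $\beta^2=T+2\operatorname{Err}(T)$. As in [1, Lemma 1], we use $((x+z)^+)^2\le(x^+)^2+2x^+z+z^2$ in each turn. The summands of $\operatorname{Err}(T)$ are nonnegative, so for $t\le T$,
$$\Phi_t\le\beta^2+2\|\xi\|\sum_{\tau<t}\sqrt{\Phi_\tau}.$$
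Induction on $t$ gives $\sqrt{\Phi_t}\le\beta+t\|\xi\|$.

The vector $y=\mathbb E\{R(T)\}/T$ lies in $Y$, as witnessed by the profile played in a uniformly random turn. By Jensen's inequality, $\|y\|\le\|\xi\|+\beta/T$. By (3), $\|y-\xi\|^2\le\|y\|^2-\|\xi\|^2$. This tends to zero because $\beta=o(T)$. $\blacksquare$

## 13 Proofs of Theorem 3 and Proposition 1

Throughout, $\xi$ is given by Lemma 4 and $p$ satisfies $\xi\ge\boldsymbol\lambda-\mu(p)$. Note that $\xi\le1$, since truncating at 1 maps $Y$ into itself.

### 13.1 The upper bound

We derive a Caccioppoli-type inequality for $\xi$. For $U\subseteq\mathcal N$, let $\partial U$ be the set of agents $v$ such that $B_v$ meets both $U$ and its complement. Let the agents in $U$ follow the distribution $q$ of Definition 1, and let the others follow $p$. This shows that
$$\xi-\xi1_U+1_{\partial U}+1_{U\cap S}\in Y.$$
By (3),
$$\sum_{v\in U}b_v\xi_v^2\le\sum_{v\in\partial U}b_v\xi_v+\sum_{v\in U\cap S}b_v\xi_v. \tag{4}$$

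Let $\psi$ attain $\kappa_n(S)$. By truncation, we may assume $0\le\psi\le1$. Put $h_v=\max_{u\in B_v}|\psi_u-\psi_v|$. Then
$$\max_{B_v}\psi^2-\min_{B_v}\psi^2\le(\psi_v+h_v)^2-\big((\psi_v-h_v)^+\big)^2\le4\psi_vh_v+h_v^2.$$
Apply (4) to $U=\{v:\psi_v^2>z\}$ and integrate over $z\in[0,1]$. With $X^2=\sum_vb_v\psi_v^2\xi_v^2$, this gives
$$X^2\le\sum_vb_v\xi_v(4\psi_vh_v+h_v^2)+\sum_{v\in S}b_v\psi_v^2\xi_v .$$

Write $\mathcal E(\psi)=\mathcal E_1+\mathcal E_2$ for its edge and ground parts. We have $\sum_vb_vh_v^2\le\mathcal E_1$. Cauchy–Schwarz and $\xi\le1$ give
$$X^2\le4X\sqrt{\mathcal E_1}+\mathcal E_1+X\sqrt{\mathcal E_2}\le X\sqrt{17\,\mathcal E(\psi)}+\mathcal E(\psi).$$
Hence $X\le5\sqrt{\mathcal E(\psi)}$. Since $X^2\ge b_n\xi_n^2$ and $\mathcal E(\psi)=b_n\kappa_n(S)$, the bound follows.

### 13.2 The lower bound

We may assume $S\ne\emptyset$, so that $\kappa=\kappa_n(S)>0$. Take the channel game in which the agents of $S$ prefer 0 with strength $1/2$, agent $n$ prefers 1 with strength
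$$\theta=\min\Big\{\frac12,\ \frac14\sqrt{\frac\kappa{\Delta+1}}\Big\},$$
and all others are indifferent. Playing 1 everywhere shows that $S$ is an overload set. Playing 0 everywhere shows that $\|\xi\|^2\le b_n\theta^2$.

Let $f_v=\mathbb P_p(x_v=1)$. By (2), $|f_u-f_v|\le2\min\{\xi_u,\xi_v\}$ on every edge, and $f_v\le2\xi_v$ for $v\in S$. Therefore
$$b_n\kappa f_n^2\le\mathcal E(f)\le4(\Delta+1)\|\xi\|^2\le4(\Delta+1)b_n\theta^2.$$
So $f_n\le1/2$. By (2) again, $\xi_n\ge\theta(1-f_n)\ge\theta/2$. $\blacksquare$

### 13.3 Proof of Proposition 1

Take a complete binary tree of depth $h$ with root $n$, and extend each leaf by a path of $h_0$ new agents. Let $S$ be the set of far ends of these paths. A connected set containing $n$ and $m$ members of $S$ contains $m$ whole paths, so $\chi_n(S)\le1/h_0$.

All requests are $1/2$. With $x_v$ and $I_v$ as in Section 11.1 and $\theta=1/20$, set
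$$\mu_v=\tfrac12I_v(1-x_v)\ \text{ for }v\in S,\qquad\mu_n=I_n\big(\tfrac12+\varepsilon x_n-\theta(1-x_n)\big),$$
and $\mu_v=I_v(\frac12+\varepsilon x_v)$ for all other agents. Playing 1 everywhere gives $\frac12+\varepsilon$ to every agent outside $S$. Playing 0 everywhere shows that $\sum_v\xi_v^2\le\theta^2$.

Let $f_v=\mathbb P_p(x_v=1)$, and let $v$ be the parent of $u$. If $u\notin S$, then
$$\tfrac12-\xi_u\le\mu_u(p)\le\tfrac12(1-f_v+f_u)+\varepsilon f_u,$$
so $f_v\le(1+2\varepsilon)f_u+2\xi_u$. If $u\in S$, then $f_v\le2\xi_u$. Along any path $n,v_1,\dots,v_{h+h_0}$ from the root to $S$, these inequalities give
$$f_n\le2\sum_j1.04^{\,j-1}\xi_{v_j}.$$

For a uniformly random such path, $v_j$ is uniform over $2^{\min\{j,h\}}$ agents. By Cauchy–Schwarz, the mean of $\xi_{v_j}$ is at most $\theta\,2^{-\min\{j,h\}/2}$. Hence, for large $h$,
$$f_n\le2\theta\big(2.68+h_0\,1.04^{\,h+h_0}\,2^{-h/2}\big)\le6\theta=0.3.$$
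Finally, $\xi_n\ge\theta(1-f_n)-\varepsilon f_n\ge0.035-0.006>1/40$. $\blacksquare$
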